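# A measurement amplification algorithm for learning noisy Boolean networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Learning a Boolean network from noisy data is slow, and the gain of top-down search over exhaustive search grows with the number of measurements. We ask how much time measurements can save for any algorithm. We consider a gene with a fixed number $k$ of parents among $n$ uniformly distributed inputs, and algorithms that tolerate every noise rate $\eta<1/2$. Unless this problem can be solved, for infinitely many $n$, in time $O(n^c)$ with $c$ independent of $k$, we prove that $n^\delta$ measurements give the same running time as unlimited measurements, up to a constant factor, for every $\delta>0$. Under an exponential hardness hypothesis for noisy parities, and for running times polynomial in $1/(1-2\eta)$, already $O(\log n)$ measurements suffice, with a slowdown of $n^\delta$. The resulting algorithm also solves the best-fit extension problem to any fixed additive error, for arbitrary output noise and independent inputs with unknown biases. Without any hypothesis, $O(n)$ measurements suffice at the cost of an absolute constant factor in the exponent of the running time.

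**Keywords** Boolean network · Best-fit extension · Noisy parity · Sample amplification · Time–sample tradeoff

## 1. Introduction

Expression experiments record thousands of genes, but rarely under more than a few hundred conditions. The Boolean network model (Kauffman, 1969) suits such data because each gene depends on only $k$ of the $n$ genes, so that $O(\log n)$ random measurements determine its parents (Akutsu et al., 1999). Finding the parents is expensive. On $m$ noisy measurements, exhaustive search takes time $O(mn^k)$ per gene (Lähdesmäki et al., 2003). Nam et al. (2006) gained a factor $(\log m)^{k-1}$ on average by testing supersets of the parents, whose admissible size grows with $m$. Their result raises a general question: how much faster can a network be learned when more measurements are available?

In some learning problems, extra examples reduce the running time dramatically, under suitable hardness assumptions (Decatur et al., 2000; Daniely et al., 2013). For noise-free Boolean functions, the algorithms of Mossel et al. (2004) and Valiant (2015) use $n^{\Omega(k)}$ examples. With noise, Valiant (2015) obtained time about $n^{\omega k/3}$, where $\omega\le 9/4$ is the matrix multiplication exponent (OpenAI, 2026a). The number of examples needed by that particular method was later reduced (Karppa et al., 2018; Chen et al., 2025). To our knowledge, no earlier result excludes a much faster noise-tolerant method that works only with a very large sample.

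We give a simulation that applies to every algorithm for uniform inputs that tolerates all noise rates below $1/2$. Unless the learning problem has fixed polynomial complexity for infinitely many $n$, measurements beyond $n^\delta$ save at most a constant factor of time. Under a stronger hypothesis, and with polynomial dependence on the noise, the best exponent is approached with $O(\log n)$ measurements, which is the least possible order. These results do not lower the known exponent. They show that any improvement of it carries over to scarce data.

The simulation creates a new measurement by adding a few old ones and perturbing the inputs. If we transpose the data matrix, a simulated measurement becomes a noisy parity problem whose "parents" are the old measurements that were added. A learner therefore either works on the simulated data, or solves a problem with many more parents than it was designed for.

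Sums of examples were used by Blum et al. (2003), and for sample amplification by Lyubashevsky (2005). Making a sum statistically uniform takes $\Omega(n/\log m)$ terms, which destroys the signal at our time scale. The closest earlier work is that of Döttling (2015), who replaced statistical by computational closeness for dense parities with inverse polynomial noise. Aggarwal et al. (2026) use a related win-win argument, also for low noise. Replacing a uniform matrix by a low-rank matrix plus noise is an idea from lattice cryptography (Goldwasser et al., 2010). Our reduction works at constant noise, starts from far fewer measurements than genes, and can preserve the running time up to a constant. The opposite direction, from sample-efficient to noise-tolerant learners, was studied by Grigorescu et al. (2011) and Bhattacharyya et al. (2015).

Section 2 defines the problems and states the three theorems. Section 3 describes and analyzes the algorithm and proves the constant-factor result. Section 4 treats the best-fit extension problem, and Section 5 proves the result that needs no hypothesis. Three probability lemmas are proved in the Appendix.

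## 2. Learning problems and main results

Expression levels are elements of $\mathbb F_2$. A *measurement* is a pair $(x,y)\in\mathbb F_2^n\times\mathbb F_2$ giving the levels of the candidate parents and of one target gene. Measurements are independent and identically distributed. For $S\subseteq[n]$ we write $x(S)=\sum_{j\in S}x_j$. The *bias* of a random bit $\nu$ is $E(-1)^\nu$.

The indegree $k\ge1$ is fixed, and statements refer to all sufficiently large $n$ unless we say otherwise. Time is counted on a randomized RAM, where reading one entry of a measurement or drawing a random integer from a given range costs one step. Time bounds hold on every input. Transformed measurements are computed entry by entry, on request, and stored.

### 2.1. Boolean networks with random noise

In the *identification problem* with parameters $k$ and $\eta<1/2$, the input $x$ is uniform and $y=f(x)+\nu$. The function $f$ depends on at most $k$ coordinates, its parents, and $\nu$ is an independent bit with $P(\nu=1)\le\eta$. The task is to output the set of parents with probability at least $2/3$. The truth table can then be read from $O(1)$ further measurements.

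Let $L_n(S,\rho)$ be the law of a measurement when $f(x)=x(S)$ and $\nu$ has bias $\rho$. An *$(n,k,\rho)$-parity learner with error $\beta$* always outputs a set of at most $k$ genes. On measurements from $L_n(S,\rho')$, with $|S|\le k$ and $\rho'\ge\rho$, it outputs $S$ with probability at least $1-\beta$. By default $\beta=1/3$. An identification algorithm for $\eta=(1-\rho)/2$ is such a learner.

Candidate parities can be *checked*. Under $L_n(S,\rho')$, the bit $y+x(S')$ has bias $\rho'$ if $S'=S$, and bias $0$ otherwise. By Hoeffding's inequality, $O(\rho^{-2}\log 2N)$ fresh measurements select $S$, with probability $0.99$, from any list of $N$ sets that contains it.

### 2.2. The best-fit extension problem

Here $x_1,\dots,x_n$ are independent with arbitrary unknown biases, and $y$ may depend on $x$ in any way. This allows systematic errors and hidden regulators. The *inconsistency ratio* of a set $S$ is

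$$\mathrm{IR}(S)=\min_f P\big(y\ne f((x_j)_{j\in S})\big).$$

The *$\varepsilon$-best-fit problem* asks for a Boolean function of at most $k$ genes whose error probability is at most $\min_{|S|\le k}\mathrm{IR}(S)+\varepsilon$.

### 2.3. Time complexities with few measurements

We use three hypotheses. Each concerns the learning problem itself, with unlimited measurements.

- **(H1)** For every $c$ there are $k$ and $\eta<1/2$ such that no algorithm with time $O(n^c)$ solves the identification problem for infinitely many $n$.
- **(H2)** No algorithm with time $2^{O(t)}$ is a $(2^t,t,2^{-t})$-parity learner for infinitely many $t$.
- **(H3)** For every $c$ there is an integer $\Lambda$ such that no algorithm with time $O(2^{ct})$ is a $(\Lambda t,t,2^{-t})$-parity learner for infinitely many $t$.

(H1) says only that the exponent of $n$ is unbounded in $k$. (H2) says that very noisy parities of logarithmically many genes cannot be learned in polynomial time, and it follows from each of the other two. (H3) says that the cost per parent of searching inside a superset is unbounded as the superset grows. It is an exponential hypothesis and deserves more caution, although we know of no consequence for it of the refutation of the Exponential Time Hypothesis (OpenAI, 2026b).

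**Theorem 1.** *Assume (H1). Fix $k$ and let $n\le T(n)\le n^{k+1}$. Suppose that for every $\eta<1/2$ the identification problem can be solved in time $O(T(n))$ with unlimited measurements. Then for every $\eta<1/2$ and $\delta\in(0,1)$ it can be solved in time $O(T(n))$ from at most $n^\delta$ measurements.*

The range of $T$ covers all cases of interest, since a learner must inspect $\Omega(n)$ genes and exhaustive search takes time $O(n^k\log n)$.

**Theorem 2.** *Fix $k$, $\alpha\ge1$ and $\alpha'\ge0$. Suppose that an algorithm, given $n$ and $\rho$, is an $(n,k,\rho)$-parity learner with time $O(n^\alpha\rho^{-\alpha'})$, uniformly in $\rho$. Then for all $\varepsilon,\delta\in(0,1)$ the $\varepsilon$-best-fit problem can be solved with probability $1-n^{-3}$ in time $O(n^{\alpha+\delta})$*

*(a) from at most $n^\delta$ measurements, if (H2) holds;*

*(b) from $O(\log n)$ measurements, if (H3) holds.*

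By a union bound, the same measurements serve all $n$ target genes. The order $\log n$ is necessary for $\varepsilon<1/2$, because a measurement with uniform inputs carries at most one bit of information about the parents.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Fix $k$ and $\alpha\ge1$, and suppose that for every $\eta<1/2$ the identification problem can be solved in time $O(n^\alpha)$. Then for every $\eta<1/2$ it can be solved in time $O(n^{c\alpha})$ from $O(n)$ measurements.*

The constants hidden in the conclusions may depend on all fixed parameters.

## 3. Description of the amplification algorithm

We first treat parities. Let $d\ge t\ge1$ be integers, let $\rho\in(0,1]$ and $\sigma\in\{1/2,1/4,\dots\}$, and suppose that

$$m\ge\max\{128t/\rho^2,\ 8(d+2t)\},\qquad \rho^*=(\rho/8)^{2t}\sigma^k. \tag{1}$$

Let $A$ be an $(n,k,\rho^*)$-parity learner with error $\beta\in(0,1)$ and time at most $M$, where $M\ge n$. We assume that $A$ begins by renaming the genes at random, which costs $O(n)$ steps. It reads at most $M$ measurements.

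### 3.1. Algorithm

The amplified learner $A'$ receives $m$ measurements $(x_i,y_i)$, where $x_i=(x_{i1},\dots,x_{in})$.

(a) Preparation: Add an independent bit of bias $1/2$ to each $y_i$.

(b) Subset selection: Whenever $A$ requests a new measurement, draw a uniformly random set $R\subseteq[m]$ of size $2t$.

(c) Masking: Draw $\xi\in\mathbb F_2^n$ with independent coordinates of bias $\sigma$, and give $A$ the *simulated measurement*

$$\Big(\xi+\sum_{i\in R}x_i,\ \ \sum_{i\in R}y_i\Big).$$

(d) Return the output of $A$.

After $O(m)$ preparatory steps, each step of $A$ costs $O(t)$ steps. Masking is needed because the inputs would otherwise lie in a subspace of dimension $m$. It costs only a factor $\sigma^k$ in the bias, since at most $k$ coordinates affect the output.

### 3.2. Analysis

We say that *amplification succeeds* if $A'$ is an $(n,k,\rho)$-parity learner with error $2\beta+2\exp(-m\rho^2/32)$. Put

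$$B=(2/\sigma)^k,\qquad \Delta=\beta/M,\qquad D=mMB/\beta .$$

In this subsection the hidden constants depend only on $k$.

**Proposition 1.** *There are randomized statistics $Z_{k',m',t'}$, for $0\le k'\le k$, $0\le m'\le m$ and $0\le t'\le t$, with integer values in $[-B,B]$. Each is computed in time $O(mM)$ from $n$ measurements on $d$ genes. If amplification does not succeed, then there are $k',m'$ such that, for every $U\subseteq[d]$ with $|U|\le t$, the statistic $Z=Z_{k',m',|U|}$ satisfies*

$$E_{\mathrm{uniform}}Z-E_{L_d(U,\sigma)}Z\ge\Delta. \tag{2}$$

**Proof:** *Fixing the noise.* Let $S$ be the true parity, and let $e_i=y_i+x_i(S)$ after step (a). The vector $e$ is independent of the inputs, and its coordinates are independent with a common bias in $[\rho/2,1/2]$. Call $e$ *regular* if

$$\bar\rho:=\frac1m\sum_i(-1)^{e_i}\in[\rho/4,\,3/4].$$

By Hoeffding's inequality, $e$ is irregular with probability at most $2\exp(-m\rho^2/32)$. If amplification does not succeed, there are therefore a set $S$ and a regular $e$ for which $A'$ errs with conditional probability greater than $2\beta$.

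By symmetry, this probability depends only on $k'=|S|$ and on the weight $m'$ of $e$. We may thus take $S=\{1,\dots,k'\}$ and let $e$ have its ones in the first $m'$ positions. The statistic then knows $S$ and $e$. For irregular weights we put $Z=0$.

Let $\kappa$ be the bias of $e(R)$ for a uniform $2t$-subset $R$. By (1) we have $2t\le m\bar\rho^2/4$, so Lemma 1 in the Appendix gives $\kappa\ge(\rho/8)^{2t}$. A simulated measurement has the form

$$\big(s+\xi,\ s(S)+e(R)\big),\qquad s=\sum_{i\in R}x_i. \tag{3}$$

An *ideal* measurement is obtained from (3) by taking $s$ fresh and uniform. Its law is $L_n(S,\kappa\sigma^{k'})$, and $\kappa\sigma^{k'}\ge\rho^*$.

Let $p_h$ be the probability that $A$ outputs $S$ when its first $h$ measurements are simulated and the others are ideal. This probability includes the uniform choice of $(x_{ij})$. Then $p_0\ge1-\beta$ and $p_M<1-2\beta$.

*The statistic.* Given measurements $(z_j,u_j)\in\mathbb F_2^d\times\mathbb F_2$ for $j\in[n]$, proceed as follows.

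1. Draw a uniform $2t$-subset $R_0\subseteq[m]$. One of the classes $\{i:e_i=0\}$ and $\{i:e_i=1\}$ contains at least $t$ elements of $R_0$. Call it $I$, taking the first class in case of a tie. Regularity gives $|I|\ge m/8\ge d+2t$.
2. Draw a uniform injection $\pi:[d]\to I$ and a uniform set $Q\subseteq I\setminus\pi([d])$ of size $|R_0\cap I|-t'$. Put $K=Q\cup(R_0\setminus I)$.
3. Insert the transposed data by setting $x_{\pi(l),j}=z_{j,l}$. Fill the other rows of $(x_{ij})$ uniformly. Put $y_i=x_i(S)+e_i$ and $\tilde u_j=u_j+\sum_{i\in K}x_{ij}$.
4. For $j\in S$, draw a uniform bit $\hat s_j$ and a bit $\xi_j$ of bias $\sigma$. Form a *test measurement* with input $\tilde u_j$ at each $j\notin S$, input $\hat s_j+\xi_j$ at each $j\in S$, and output $\hat s(S)+e(R_0)$. Put
$$W=\prod_{j\in S}\big(1+\sigma^{-1}(-1)^{\hat s_j+\tilde u_j}\big).$$
5. Draw $h\in[M]$ uniformly. Run $A$ on $h-1$ measurements simulated from $(x_i,y_i)_{i\le m}$ by steps (b) and (c), then the test measurement, then ideal measurements. Let $Z=W$ if $A$ outputs $S$, and $Z=0$ otherwise.

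The bounds on $|Z|$ and on the time are immediate. Under both laws in (2), the matrix $(x_{ij})$ is uniform and independent of $(R_0,\pi,Q)$.

*Uniform measurements.* The bits $\tilde u_j$ are uniform and independent of the matrix and of all internal random choices. Those with $j\in S$ occur only in $W$, and averaging over them replaces $W$ by $1$. The test measurement is ideal and independent of the other measurements. Hence $EZ=M^{-1}\sum_{h=1}^Mp_{h-1}$.

*Measurements from $L_d(U,\sigma)$, where $|U|=t'$.* Put $R=\pi(U)\cup K$. Given $R_0$, the set $\pi(U)\cup Q$ is a uniform subset of $I$ of size $|R_0\cap I|$. Thus $R$ is a uniform $2t$-subset, independent of the matrix, and $e(R)=e(R_0)$.

With $s=\sum_{i\in R}x_i$ we have $\tilde u_j=s_j+\nu_j$, where the $\nu_j$ are independent bits of bias $\sigma$. The $\nu_j$ with $j\in S$ occur only in $W$. Averaging over them replaces $W$ by

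$$\prod_{j\in S}\big(1+(-1)^{\hat s_j+s_j}\big)=2^{k'}\,\mathbf 1[\hat s_j=s_j\text{ for all }j\in S].$$

Averaging over $\hat s$ therefore amounts to setting $\hat s_j=s_j$ and dropping the weight. The test measurement is then exactly the simulated measurement (3). Hence $EZ=M^{-1}\sum_{h=1}^Mp_h$.

The difference of the two expectations is $(p_0-p_M)/M>\Delta$. □

The gap is stable under small changes of the bias. Let $G=\lceil4Bn/\Delta\rceil$. The total variation distance between $n$ measurements from $L_d(U,\sigma)$ and from $L_d(U,\sigma'')$ is at most $n|\sigma-\sigma''|/2$. Thus (2) implies

$$E_{\mathrm{uniform}}Z-E_{L_d(U,\sigma'')}Z\ge3\Delta/4\quad\text{whenever }|\sigma''-\sigma|\le1/G. \tag{4}$$

We now recover $U$ by removing one gene at a time. This is the core search of Nam et al. (2006), with $Z$ in place of their consistency test. It is also a standard search-to-decision argument for parities.

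**Proposition 2.** *There is an algorithm, constructed uniformly from $A$ and the parameters, with time $O(D^5)$. If amplification does not succeed, it is a $(d,t,\sigma)$-parity learner with error $1/10$.*

**Proof:** Let the measurements come from $L_d(U,\sigma')$ with $\sigma'\ge\sigma$. Try all $k',m',t'$ and all multiples $\lambda$ of $1/G$ in $[0,1]$, adding independent noise of bias $\lambda$ to the outputs. For at least one choice, (4) holds with $\sigma''=\lambda\sigma'$.

For $l\in[d]$, let $E_l$ be the expectation of $Z$ when gene $l$ is overwritten by fresh uniform bits. If $l\notin U$, overwriting does not change the law of a measurement. If $l\in U$, it makes the law uniform.

Estimate every $E_l$ and $E_{\mathrm{uniform}}Z$ from $O(B^2\Delta^{-2}\log2d)$ independent evaluations. With probability $0.99$, all errors are at most $\Delta/8$. Take as a candidate the set of $l$ whose estimate is within $3\Delta/8$ of the estimate of $E_{\mathrm{uniform}}Z$. For the right choice of parameters, this set is $U$. Finally, check the candidates of size at most $t$.

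There are $O(m^2G)$ choices, and each costs $O(m^3M^3B^2\beta^{-2})$. The total, including checking, is $O(D^5)$. □

### 3.3. Application to arbitrary Boolean functions

We pass from Boolean functions to parities by the random projection of Feldman et al. (2009). Suppose that $x$ is uniform, and let $a(S)$ be the bias of $y+x(S)$. Then

$$E[(-1)^y\mid x]=\sum_Sa(S)(-1)^{x(S)},\qquad\sum_Sa(S)^2\le1.$$

A *filter of order $r$* consists of uniform vectors $w_1,\dots,w_r\in\mathbb F_2^n$ and uniform bits $b_0,\dots,b_r$. For each measurement it draws a fresh uniform $\zeta\in\mathbb F_2^r$ and returns

$$\Big(x+\sum_l\zeta_lw_l,\ \ y+b_0+\sum_l\zeta_lb_l\Big).$$

Its effect is evaluated in Lemma 2 in the Appendix.

**Proposition 3.** *Fix $k$ and $\eta<1/2$, and let $\rho=(1-2\eta)2^{-k}$. For each $n$, an $(n,k,\rho)$-parity learner with time $\tau$ and $m\ge1$ measurements yields an identification algorithm with time $O(\tau+n)$ and $O(m)$ measurements.*

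**Proof:** The Fourier coefficients of $(-1)^f$ are multiples of $2^{-k}$. Hence at most $2^k$ of the $a(S)$ are nonzero, and each of these has absolute value at least $\rho$. The union of the corresponding sets is the set of parents.

Run the learner on fresh measurements passed through a fresh filter of order $k+1$. By Lemma 2(a), any given set with $a(S)\ne0$ is returned with probability at least $\frac23\,2^{-k-3}$. After $O(k2^k)$ runs, all such sets have appeared with probability $0.9$.

Estimate $a(S)$ for each returned set from $O(1)$ fresh measurements, so that all errors are below $\rho/2$ with probability $0.9$. Output the union of the sets whose estimate exceeds $\rho/2$ in absolute value. □

**Proof of Theorem 1:** We may assume that $\delta$ is rational. Put $c=(10k+22)/\delta$. By (H1) and Proposition 3, there are constants $t$ and $\sigma$ such that no algorithm with time $O(d^c)$ is a $(d,t,\sigma)$-parity learner for infinitely many $d$.

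Let $\rho=(1-2\eta)2^{-k}$, $d=\lfloor n^{\delta/2}\rfloor$ and $m=8(d+2t)$. Then (1) holds for large $n$, and $\rho^*$ is a positive constant. The assumed algorithm, with a majority vote over constantly many runs, gives a learner $A$ with error $\beta=1/10$ and time $O(T(n))$. We can take $M=O(n^{k+1})$, so $D=O(n^{k+2})$.

Suppose that amplification fails for infinitely many $n$. Given $d$, run the algorithm of Proposition 2 for every $n$ with $\lfloor n^{\delta/2}\rfloor=d$, and check the outputs. All these $n$ are below $(d+1)^{2/\delta}$, so the time is $O(d^{(2/\delta)(5k+11)})=O(d^c)$. This is a $(d,t,\sigma)$-parity learner for infinitely many $d$, a contradiction.

Hence $A'$ has error at most $1/3$ for all large $n$. Since $t$ is constant, its time is $O(T(n))$. Proposition 3 gives an identification algorithm with time $O(T(n))$ and $O(n^{\delta/2})$ measurements. □

## 4. Best-fit extensions from few measurements

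Feldman et al. (2009) also reduce adversarial noise to random noise, losing a factor polynomial in the number of examples that the learner uses. We amplify first, so that this factor becomes small. The filtered learner then supplies a small superset of a nearly best tuple.

**Proof of Theorem 2:** Fix a positive rational $\rho\le(\varepsilon/2)(\varepsilon/16k)^{k/2}$. Put $b=\alpha'(k+2\log_2(8/\rho))$, and fix a positive rational $\gamma<\delta/(b+k+3)$.

*Step 1: a reliable parity learner.* Let $t=\lceil\gamma\log_2n\rceil$, $\sigma=2^{-t}$ and $\beta=n^{-8}$. Let $d=2^t$ in case (a). In case (b) let $d=\Lambda t$, with $\Lambda$ chosen below. Let $m$ be the least integer satisfying (1) and $m\ge256\rho^{-2}\ln n$. Then $m=O(n^\gamma)$ in both cases, and $m=O(\log n)$ in case (b).

A majority vote over $O(\log n)$ runs gives a learner $A$ with error $\beta$ and time $M=O(n^\alpha2^{bt}\log n)$.

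Given $t$, consider running the algorithm of Proposition 2 for all $n$ that yield this $t$, and checking the outputs. Since $n\le2^{t/\gamma}$ and $m=O(2^t)$, the time is $O(2^{ct})$ for a constant $c$ independent of $\Lambda$. In case (b), choose $\Lambda$ for this $c$ by (H3). If amplification failed for infinitely many $n$, this procedure would contradict (H2) or (H3), respectively.

So for all large $n$, the algorithm $A'$ is an $(n,k,\rho)$-parity learner with $m$ measurements, error $4n^{-8}$ and time $O(tM)$.

*Step 2: uniform inputs.* We use the device of von Neumann (1951). From two measurements $(x,y)$ and $(x^\circ,y^\circ)$ form $(\tilde x,y)$, where $\tilde x_j=x_j$ if $x_j\ne x^\circ_j$, and $\tilde x_j$ is a fresh uniform bit otherwise. Then $\tilde x$ is uniform.

Write $X_j=(-1)^{x_j}$, $Y=(-1)^y$ and $\mu_j=EX_j$. Given the two measurements, the variables $(-1)^{\tilde x_j}$ are independent with means $(X_j-X_j^\circ)/2$. The coefficients of the new law are therefore

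$$a(S)=2^{-|S|}\,E\Big[Y\prod_{j\in S}(X_j-\mu_j)\Big]. \tag{5}$$

Since $E|X_j-\mu_j|\le1$, we have $|a(S)|\le1/2$ for nonempty $S$. Call $S$ *heavy* if $1\le|S|\le k$ and $|a(S)|\ge\rho$. There are at most $\rho^{-2}$ heavy sets.

*Step 3: superset selection.* Prepare $m$ measurements as in Step 2. Draw $J=\lceil2^{r+4}\ln n\rceil$ independent filters of order $r=\lceil\log_2m\rceil+2$. Apply each filter to these same measurements and run $A'$. Let $V$ be the union of the outputs, so that $|V|\le kJ$.

Fix a heavy set $S$. Except with probability $n^{-4}$, some filter has the property in Lemma 2(b). Consider the first such filter, whose choice is independent of the data. Let $P$ be the law of a filtered measurement and $P_0=L_n(S,|a(S)|)$. Summing over the two values of $y$ and using Parseval's identity gives

$$\sum_{x,y}\frac{P(x,y)^2}{P_0(x,y)}=1+\frac{\sum_{S'\ne S}a'(S')^2}{1-a(S)^2}\le1+\frac43\,2^{1-r}\le1+\frac1m,$$

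where $a'$ denotes the coefficients after filtering. By the Cauchy–Schwarz inequality on $m$ independent measurements, this run misses $S$ with probability at most

$$\big((1+1/m)^m\cdot4n^{-8}\big)^{1/2}\le4n^{-4}.$$

Thus $V$ contains every heavy set, except with probability $5\rho^{-2}n^{-4}$.

*Step 4: search inside the superset.* Assume that $V$ contains every heavy set, and let $S^*$ minimize IR among sets of size at most $k$. Delete from $S^*$ every gene whose rarer level has probability below $\varepsilon/4k$, and call the result $S_1$. Fixing the deleted genes at their more frequent levels shows that $\mathrm{IR}(S_1)\le\mathrm{IR}(S^*)+\varepsilon/4$.

For $j\in S_1$ we have $\operatorname{Var}X_j\ge\varepsilon/2k$. The products $\prod_{j\in S}(X_j-\mu_j)/\sqrt{\operatorname{Var}X_j}$, for $S\subseteq S_1$, form an orthonormal basis of the functions of these genes. No set $S\not\subseteq V$ is heavy, so (5) gives

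$$\big\|E[Y\mid x_{S_1}]-E[Y\mid x_{S_1\cap V}]\big\|_2\le2^{k/2}\,2^k\rho\,(2k/\varepsilon)^{k/2}\le\varepsilon/2 .$$

Since $\mathrm{IR}(S)=\frac12\big(1-E\,|E[Y\mid x_S]|\big)$, it follows that $\mathrm{IR}(S_1\cap V)\le\mathrm{IR}(S^*)+\varepsilon/2$.

With probability $1-n^{-4}$, a further $O(\log n)$ original measurements estimate the errors of all $O(n^k)$ Boolean functions of at most $k$ genes within $\varepsilon/4$. Output the function with the least empirical error among those whose parents lie in $V$. Its error is at most $\mathrm{IR}(S^*)+\varepsilon$.

The total failure probability is below $n^{-3}$ for large $n$. The number of measurements is $O(m)$, and the time is

$$O\big(J(tM+mnr)+(kJ)^k\log n\big)\le n^{\alpha+\gamma(b+k+2)}(\log n)^{O(1)}=O(n^{\alpha+\delta}).\qquad\square$$

## 5. Learning from linearly many measurements

When $d=n$ and $t=k$, the transposed problem is the original problem. Both outcomes of amplification then give a learner, so no hypothesis is needed. It remains to make the second learner economical with measurements.

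We use the theorem of Goldreich and Levin (1989), in the form given by Kushilevitz and Mansour (1993). Given query access to $F:\mathbb F_2^d\to\{\pm1\}$, one can produce in time $(d/\theta)^{O(1)}$ a list that, with probability at least $1/2$, contains every $U$ with $|\hat F(U)|\ge\theta$. Here $\hat F(U)=E_v[F(v)(-1)^{v(U)}]$. Its application to noisy parities follows Applebaum et al. (2009).

**Proof of Theorem 3:** By Proposition 3, it suffices to construct an $(n,k,\rho)$-parity learner for each constant $\rho>0$. Take $d=n$, $t=k$, $m=8(n+2k)$, $\beta=1/30$ and $\lambda=1/(2k+4)$. Let $\sigma\le\rho\lambda^{k+1}$ be a fixed power of $1/2$. Then $\rho^*$ is constant, so we have a learner $A$ with $M=O(n^\alpha)$, and $D=O(n^{2\alpha})$.

We construct a procedure that uses $n$ measurements, takes time $D^{O(1)}$ with an absolute exponent, and lists the true parity with probability $0.9$ if amplification fails. Running both this procedure and $A'$, and checking all candidates on $O(\log n)$ further measurements, then proves the theorem.

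Let $\Gamma_0$ be a table of $n$ measurements from $L_d(U,\rho')$, where $\rho'\ge\rho$. We always list the empty set, so assume $U\ne\emptyset$. Obtain $\Gamma$ from $\Gamma_0$ by adding independent noise of bias $\lambda$ to every input bit and of bias $\lambda_0$ to every output bit. The rows of $\Gamma$ have law $L_d(U,\sigma'')$ with $\sigma''=\rho'\lambda^{|U|}\lambda_0$. We try all $k',m',t'$ and all multiples $\lambda_0$ of $\lambda/G$ in $[0,\lambda]$. For one choice (4) holds, and we consider that choice.

*A trial with small success probability.* Write $\Gamma=(z_j,u_j)_{j\le n}$ and draw $\zeta\in\mathbb F_2^n$ uniformly. For $v\in\mathbb F_2^d$ put $\Gamma^v=(z_j+\zeta_jv,\,u_j)_{j\le n}$. This table has the law of $\Gamma$ if $v(U)=0$, and it is uniform if $v(U)=1$.

Draw the internal random choices of $Z$ once, together with a uniform threshold in $\{-B+1,\dots,B\}$. Let $F(v)=1$ if $Z(\Gamma^v)$ is at least the threshold, and $F(v)=-1$ otherwise. The mean of $F(v)$ over the threshold is $Z(\Gamma^v)/B$. By (4), with $\theta=\Delta/8B$,

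$$E\,\hat F(U)\le-3\theta .$$

Hence $|\hat F(U)|\ge\theta$ with probability at least $2\theta$. Apply the Goldreich–Levin algorithm to $F$, and let $g(\Gamma)$ be the probability, given $\Gamma$, that this trial lists $U$. Then $Eg\ge\theta$.

*Repeating the trial on the same data.* Divide the table into independent blocks. In each row, the inputs in $U$ and the output form one block, and every other bit is a block by itself. A block has $q\le k+1$ bits. The added noise takes any value of the block to any given value with probability at least $(1-\lambda)^q2^{-q}$. Under the law $\mu$ of the corresponding block of $\Gamma$, each value has probability at most $(1+\lambda)2^{-q}$. The ratio of these bounds is at least $(1-\lambda)^{k+2}\ge1/2$.

The noise on a block is therefore an equal mixture of a fresh sample from $\mu$ and another channel, whose output also has law $\mu$. Consequently $\Gamma$ can be generated in two stages. First $\Gamma_0$ is mapped to a table $\Gamma'$ with the law of $\Gamma$. Then each block is resampled with probability $1/2$. With $N$ as in Lemma 3 in the Appendix,

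$$E[g(\Gamma)\mid\Gamma_0]=E[Ng(\Gamma')\mid\Gamma_0].$$

Since $0\le g\le1$, Lemma 3 gives $E[-\ln Ng]\le2\ln(1/\theta)$. By Markov's inequality, $P(Ng(\Gamma')<\theta^{200})\le1/100$. A second application shows that, with probability $0.98$ over $\Gamma_0$, this event has conditional probability at most $1/2$. In that case

$$E[g(\Gamma)\mid\Gamma_0]\ge\theta^{200}/2.$$

We repeat the trial $O(\theta^{-200})$ times, always starting from $\Gamma_0$ and using fresh randomness. This lists $U$ with probability at least $0.9$, in time $D^{O(1)}$. □

## 6. Conclusion

For algorithms that tolerate every noise rate, with uniform inputs and fixed indegree, additional measurements save very little time. Under (H1), those beyond $n^\delta$ save at most a constant factor. Under (H3), and with polynomial dependence on the noise, approximate best-fit extension from $O(\log n)$ measurements costs only a factor $n^\delta$ more than learning a noisy parity from unlimited data. Without any hypothesis, an exponent $o(k)$ would also be attainable with $O(n)$ measurements.

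Three limitations remain. First, the simulation increases the noise, so it does not apply to methods designed only for noise-free data or for one small noise rate. Second, the inputs must be independent, whereas real expression levels are correlated. Third, the constants are large, and we do not propose the algorithm for practical use. We also do not know whether (H1) alone suffices for $O(\log n)$ measurements.

## Appendix: Three probability lemmas

*Lemma 1.* Let $e\in\mathbb F_2^m$ and $\bar\rho=m^{-1}\sum_i(-1)^{e_i}>0$. Let $\kappa_j$ be the bias of $e(R)$ for a uniform $j$-subset $R\subseteq[m]$. Then $\kappa_j\ge(\bar\rho/2)^j$ for $0\le j\le m\bar\rho^2/4$.

**Proof:** We have $\kappa_0=1$ and $\kappa_1=\bar\rho$. Taking the symmetric difference of $R$ with an independent uniform element of $[m]$ gives

$$\bar\rho\,\kappa_j=\frac jm\,\kappa_{j-1}+\Big(1-\frac jm\Big)\kappa_{j+1}.$$

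If $\kappa_j\ge(\bar\rho/2)\kappa_{j-1}>0$ and $j\le m\bar\rho^2/4$, then

$$\Big(1-\frac jm\Big)\kappa_{j+1}\ge\Big(\bar\rho-\frac{2j}{m\bar\rho}\Big)\kappa_j\ge\frac{\bar\rho}2\,\kappa_j.$$

Hence $\kappa_{j+1}\ge(\bar\rho/2)\kappa_j>0$, and the claim follows by induction. □

*Lemma 2.* Let $x$ be uniform and $a(S)\ne0$. After a filter of order $r$, the inputs are still uniform. Let $a'$ denote the new coefficients.

(a) If at most $2^k$ coefficients are nonzero and $r=k+1$, then with probability at least $2^{-k-3}$ over the filter, the filtered law is $L_n(S,|a(S)|)$.

(b) For every $r$, with probability at least $2^{-r-2}$ over the filter, $a'(S)=|a(S)|$ and $\sum_{S'\ne S}a'(S')^2\le2^{1-r}$.

**Proof:** Adding an independent vector keeps $x$ uniform. Say that $S'$ *passes* if $w_l(S')=b_l$ for $l=1,\dots,r$. Averaging over $\zeta$ shows that $a'(S')=(-1)^{b_0}a(S')$ if $S'$ passes, and $a'(S')=0$ otherwise.

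For $S'\ne S$, the pair $(w_l(S)+b_l,\,w_l(S')+b_l)$ is uniform on $\mathbb F_2^2$. Thus $a'(S)=|a(S)|$ with probability $2^{-r-1}$, and given this event every other set passes with probability $2^{-r}$.

In (a), a union bound shows that no other nonzero coefficient passes, with conditional probability at least $1/2$. A law with uniform inputs is determined by its coefficients, which proves (a). In (b), the conditional expectation of $\sum_{S'\ne S}a'(S')^2$ is at most $2^{-r}$, and Markov's inequality applies. □

The last lemma is a special case of reverse hypercontractivity (Mossel et al., 2013). We include a short proof.

*Lemma 3.* Let $g\ge0$ be a function on a finite product probability space. Let $Ng$ be the expected value of $g$ after each coordinate is independently resampled with probability $1/2$. Then $E\ln Ng\ge2\ln E\sqrt g$.

**Proof:** By taking a limit we may assume $g>0$. For one coordinate, normalize so that $Eg=1$. Then $Ng=(1+g)/2$. The function

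$$\varphi(s)=\ln\frac{1+s^2}2-2(s-1)+\frac{s^2-1}2$$

has $\varphi(1)=0$ and $\varphi'(s)=(s-1)(s^2-s+2)/(1+s^2)$, so $\varphi\ge0$. Taking $s=\sqrt g$ gives

$$E\ln Ng\ge2(E\sqrt g-1)\ge2\ln E\sqrt g.$$

For several coordinates write $N=N_1N_2$ and $E=E_1E_2$, where the index 1 refers to the first coordinate. The one-coordinate case, Minkowski's inequality and induction give, in this order,

$$E\ln N_1N_2g\ \ge\ E_2\ln\big(E_1\sqrt{N_2g}\big)^2\ \ge\ E_2\ln N_2\big[(E_1\sqrt g)^2\big]\ \ge\ 2\ln E\sqrt g.\qquad\square$$
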